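# ADMM for Deep ReLU Networks without Relaxation: Divergence or Collapse under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The dlADMM algorithm of Wang, Yu, Chen and Zhao trains a deep network by the Alternating Direction Method of Multipliers (ADMM), but it gives a multiplier to the output layer only. The hidden-layer equations are merely penalized, so its convergence theory concerns a relaxed problem. We show that restoring the missing multipliers does not remove this limitation. Consider a ReLU or leaky ReLU classifier of any fixed depth, trained with cross-entropy, fixed weight decay, a fixed penalty $\rho$ and exact pre-activation updates. Suppose that the labels are noisy and that the inputs are bounded and satisfy an isoperimetric inequality. Then, with high probability, every network to which the unrelaxed ADMM can converge is within $o(1)$ of an affine classifier as the sample size $N$ grows. This holds uniformly over widths, update orders and initializations. Moreover, 1) while the weights are bounded and the network is far from affine, the ADMM residual stays above a floor that is independent of $N$, for large $N$; 2) for a fixed architecture, a limit far from affine requires $\rho=\Omega(N/\log N)$, and in a one-neuron example $\rho=O(N)$ makes the global minimizers fixed points; and 3) in an example with two hidden layers, no finite penalty does so.

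## 1 Introduction

ADMM trains a network by treating its activations as variables and its layer equations as constraints. Each activation function then appears in a scalar subproblem that can be solved globally and without derivatives. This is a main reason for the interest in ADMM as an alternative to backpropagation [16, 17].

The best-known methods of this kind omit most of the multipliers. Taylor et al. [16] found the version with a multiplier for every constraint to be unstable, and kept only the multiplier of the output layer. Wang et al. [17] adopted the same relaxation in dlADMM, added a backward-forward sweep, and gave a convergence theorem for the relaxed problem. For smooth, bounded activations, Zeng et al. [20] later proved convergence with multipliers on all layers. It is natural to hope that a good update order and a sufficiently large penalty would do the same for ReLU.

We show that on large noisy datasets they do not. A proof has to overcome three difficulties. **1. There are many variants.** A divergent orbit for one order or initialization says nothing about the others, so all possible limits must be ruled out. **2. Fixed points do exist.** A network whose hidden weights are all zero is one, so the useful fixed points must be separated from the trivial ones. **3. The limit depends on the data.** A deep or wide network has many kinks, and it can place them with knowledge of the sample.

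The obstruction comes from the exact scalar subproblem. If the multiplier of a neuron is negative, the subproblem never returns a pre-activation close to the kink. Under label noise, negative multipliers occur throughout the input distribution. A limit must therefore keep a band around each influential kink almost free of data. Isoperimetry then forces the network to be almost affine.

All results below assume cross-entropy, label noise, an isoperimetric input distribution and exact pre-activation updates. They also need bounded weights, which fixed weight decay guarantees for every limit. The contributions are:

- **Collapse.** For a fixed architecture, every limit of the unrelaxed ADMM is within $O(\rho\log N/N)$ of an affine classifier (Theorem 2).
- **A width-free residual floor.** At every iteration, the distance from affine classifiers is bounded in terms of the ADMM residual and $N$, with constants independent of the widths (Theorem 3). At fixed depth, penalty and weight decay, a run therefore either fails to converge or asymptotically does no better than logistic regression (Theorem 4).
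- **The critical penalty.** For one hidden neuron on a simple distribution, the penalty needed to make a global minimizer a fixed point has order $N$, up to a logarithm. With a second hidden layer on the same data, no finite penalty suffices (Theorem 5).

Section 2 reviews earlier work. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 gives the two examples, and Section 6 concludes. Longer proofs are in the supplementary materials.

## 2 Related Work

Two lines of work are relevant.

**Splitting methods for deep learning:** Carreira-Perpiñán and Wang [6] trained networks with auxiliary variables and quadratic penalties, and [16, 17] added an output multiplier. Gao et al. [9] dualize the biaffine equations but still relax the activation equations. The theorem of Zeng et al. [20] treats the unrelaxed problem and excludes ReLU. Methods for unrelaxed networks that allow piecewise linear activations use nonsmooth exact penalties [8], or augmented Lagrangians whose penalty is allowed to increase [13]. An increasing penalty is also used for orthogonal networks in [18]. Seely and Gould [15] add multipliers to predictive coding, whose gradient-based updates of the hidden states are outside the scope of our results.

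**Divergence of ADMM:** Chen et al. [7] gave a convex three-block example on which ADMM diverges. Wang, Yin and Zeng [19] proved nonconvex convergence under a range condition and gave a divergent example without it. A recent preprint [1] constructs, for each large penalty, an initialization that leads to a two-cycle on a problem in the plane. These are individually designed instances. Our theorems concern typical samples from a broad class of distributions and cover every initialization.

Several ingredients are classical. The link between augmented Lagrange multipliers and quadratic minorants is due to Rockafellar [14]. The gap in Lemma 1 is of the same kind as the gap in the range of hard thresholding. Obtaining regularity from paraboloids that touch a graph on both sides is standard in elliptic theory [5]. To our knowledge, the collapse of all limits and the growth of the critical penalty with the sample size are new.

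**Table 1: Notation**

| Notation | Description |
|---|---|
| $L,\ K,\ N$ | Numbers of layers, classes and samples |
| $d,\ P$ | Input dimension and number of parameters |
| $\theta=(W_l,b_l)_{l\le L}$ | Weights and biases |
| $z_{l,i},\ a_{l,i}$ | Auxiliary variables of layer $l$ and sample $i$ |
| $u_{l,i},\ v_{l,i}$ | Multipliers of the linear and activation equations |
| $\hat z_l(x),\ g_\theta(x)$ | Pre-activations and logits of the true forward pass |
| $\pi(z),\ \mathbf 1_k$ | Softmax of $z$ and the $k$-th unit vector |
| $\operatorname{osc}(w)$ | $\max_k w_k-\min_k w_k$ |

## 3 The Unrelaxed ADMM

Section 3.1 states the training problem, Section 3.2 gives the algorithm, and Section 3.3 derives the inequality on which the analysis rests.

### 3.1 Problem Formulation

Let $L,K\ge2$, and let $f(z)=\max(z,\alpha z)$ with $0\le\alpha<1$. The loss is $R(z;y)=\log\sum_k e^{z_k}-z_y$, so $\nabla R(z;y)=\pi(z)-\mathbf 1_y$. Put $a_{0,i}=x_i$ and
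$$p_{l,i}=W_la_{l-1,i}+b_l-z_{l,i},\qquad q_{l,i}=f(z_{l,i})-a_{l,i}.$$
For a regularizer $\Omega$, the training problem and its relaxation in [17] are as follows, with both averaged over the samples.

**Problem 1.**
$$\min\ \Omega(\theta)+\frac1N\sum_iR(z_{L,i};y_i)\quad\text{s.t. } p_{l,i}=0\ (l\le L),\quad q_{l,i}=0\ (l<L).$$

**Problem 2.**
$$\min\ \Omega(\theta)+\frac1N\sum_i\Big[R(z_{L,i};y_i)+\frac\nu2\sum_{l<L}\big(\|p_{l,i}\|^2+\|q_{l,i}\|^2\big)\Big]\quad\text{s.t. } p_{L,i}=0.$$

A *logit difference* is a function $\varphi=(g_\theta)_k-(g_\theta)_{k'}$. Given an input distribution $\mu$, the *nonlinearity* of the network is
$$\mathcal N(\theta)=\max_{\varphi}\ \inf_{A\text{ affine}}\ \mathbb E_\mu|\varphi-A|,$$
where the maximum is over logit differences.

### 3.2 The Algorithm

The augmented Lagrangian of Problem 1 is
$$L_\rho=\Omega(\theta)+\frac1N\sum_i\Big[R(z_{L,i};y_i)+\sum_{l\le L}\Big(\langle u_{l,i},p_{l,i}\rangle+\frac\rho2\|p_{l,i}\|^2\Big)+\sum_{l<L}\Big(\langle v_{l,i},q_{l,i}\rangle+\frac\rho2\|q_{l,i}\|^2\Big)\Big].$$
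A *state* is a tuple $(\theta,z,a,u,v)$.

> **Algorithm 1: Unrelaxed ADMM for Problem 1**
>
> Start from any state, fix $\varsigma>0$, and repeat:
>
> 1. Update the blocks $W_l,b_l,z_l,a_l$ in any order, each at least once.
>    - Replace $z_l$ by a global minimizer of $L_\rho$ in $z_l$.
>    - Update any other block by exact minimization or by a gradient or proximal gradient step, with step sizes bounded away from zero.
> 2. Set $u\leftarrow u+\varsigma\rho p$ and $v\leftarrow v+\varsigma\rho q$.

This includes the backward-forward order and the quadratic approximations of dlADMM, provided that the curvature parameters of the approximations stay bounded.

A run *settles* at a state $S$ if, along some subsequence of iterations, all states visited during the iteration tend to $S$. This is weaker than convergence of the iterates. It is the kind of conclusion obtained for Problem 2 in [17]. A *fixed point* is a feasible state at which every block minimizes $L_\rho$ given the others.

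### 3.3 The Pre-activation Subproblem

Immediately after an update of $z_l$, call $u_l+\rho p_l$ and $v_l+\rho q_l$ the *effective multipliers* of layer $l$. Consider one hidden entry, with new value $z$ and effective multipliers $u,v$. Changing it to $\zeta$ changes $NL_\rho$ by
$$v\big(f(\zeta)-f(z)\big)-u(\zeta-z)+\frac\rho2(\zeta-z)^2+\frac\rho2\big(f(\zeta)-f(z)\big)^2. \tag{1}$$
This quantity is nonnegative and $f$ is 1-Lipschitz. Hence
$$v\big(f(\zeta)-f(z)\big)\ \ge\ u(\zeta-z)-\rho(\zeta-z)^2\qquad\text{for all }\zeta\in\mathbb R. \tag{2}$$
In the output layer, the effective multiplier equals $\nabla R(z_{L,i};y_i)$.

**Definition 1.** A state is *$\rho$-admissible* if every hidden entry satisfies (2) and $u_{L,i}=\nabla R(z_{L,i};y_i)$ for all $i$. Its *residual* is defined by $\mathrm{Res}^2=\frac1N\sum_ir_i^2$, where
$$r_i^2=\sum_{l\le L}\|p_{l,i}\|^2+\sum_{l<L}\Big(\|q_{l,i}\|^2+\|v_{l,i}-W_{l+1}^\top u_{l+1,i}\|^2\Big).$$
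A *$\rho$-rest state* is a $\rho$-admissible state with $\mathrm{Res}=0$.

After every iteration, the primal variables and the latest effective multipliers form a $\rho$-admissible state. Its residual measures feasibility and stationarity in $a$, in the manner of the primal and dual residuals of ADMM [4]. It imposes no optimality condition on the weights.

Admissibility persists when $\rho$ increases, so we assume $\rho\ge1$ from now on. If different constraints have different penalties, (2) holds with the largest one. It also holds if $z_l$ is minimized jointly with other blocks, as in the method of multipliers.

## 4 Divergence Analysis

Section 4.1 lists the assumptions. Section 4.2 states three properties of rest states and then the main theorems.

### 4.1 Assumptions

**Assumption 1 (Noisy Data).** The samples are i.i.d. With probability $\gamma>0$, a sample has input drawn from $\mu$ and an independent uniform label. Otherwise it is drawn from an arbitrary distribution. The measure $\mu$ has a density, is supported in the unit ball of $\mathbb R^d$, and satisfies
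$$\min_{t\in\mathbb R}\mathbb E_\mu|\psi-t|\le C_\mu\,\mathbb E_\mu\|\nabla\psi\|\qquad\text{for all Lipschitz }\psi:\mathbb R^d\to\mathbb R. \tag{3}$$

The sampling condition holds whenever the inputs have law $\mu$ and every class has conditional probability at least $\gamma/K$. Inequality (3) is Cheeger's isoperimetric inequality. Every log-concave density satisfies it [3], including the uniform density on a ball or a cube.

**Assumption 2 (Bounded Weights).** $\|W_l\|_F^2+\|b_l\|^2\le B^2$ for every $l$, where $B\ge1$.

Under this assumption, $\|g_\theta(x)\|\le M:=\sqrt{L+1}\,B^L$ on the unit ball. All softmax probabilities there are at least $\varpi:=e^{-2M}/K$.

Throughout this section, $\delta\in(0,1)$, and $C$ denotes constants that depend only on $L,K,\alpha,B,\gamma,C_\mu$. The exponents $c_0,c_1$ are absolute constants.

### 4.2 Key Properties

**Property 1 (Bounded Limits).** Every state at which Algorithm 1 settles is a $\rho$-rest state. If $\Omega=\frac\lambda2\|\theta\|^2$, it satisfies Assumption 2 with $B^2=\max(1,\lambda^{-1}\log K)$.

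With weight decay, Assumption 2 is therefore no restriction on limits.

For each class $k$, let $G_k(\theta,\rho)$ be the set of inputs $x$ for which there are multipliers $u_l,v_l$ and a probability vector $\pi$ such that:

- all entries of $\pi$ are at least $\varpi$, and $u_L=\pi-\mathbf 1_k$;
- $v_l=W_{l+1}^\top u_{l+1}$ for $l<L$;
- every entry of $(\hat z_l(x),u_l,v_l)$ satisfies (2) for $l<L$.

Put $G=\bigcap_kG_k(\theta,\rho)$.

**Property 2 (Supporting Paraboloids).** Let $\theta$ satisfy Assumption 2. If $x\in G$ and $g_\theta$ is affine near $x$, then every logit difference satisfies
$$|\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),x'-x\rangle|\le C\rho\|x'-x\|^2\qquad\text{for all }x'\in\mathbb R^d.$$

Property 2 turns the scalar inequalities (2) into a statement about the function computed by the whole network.

**Property 3 (Coverage).** Fix an architecture with $P$ parameters. With probability at least $1-\delta$, for all $\rho\ge1$ and all $\rho$-rest states satisfying Assumption 2,
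$$1-\mu(G)\le CP^{c_0}\,\frac{\log(2N/\delta)}N .$$

Property 3 extends the condition from the training inputs to most of the distribution.

**Theorem 1.** *Under Assumption 1, Properties 1–3 hold.*

*Proof.* See Appendix B. ∎

The next theorem shows that a network at rest is almost affine.

**Theorem 2 (Collapse).** *Let Assumption 1 hold, and fix an architecture with $P$ parameters. With probability at least $1-\delta$, for all $\rho\ge1$ and all $\rho$-rest states satisfying Assumption 2,*
$$\mathcal N(\theta)\le C\rho P^{c_1}\,\frac{\log(2N/\delta)}N .$$

*Proof.* Remove from $G$ the null set of points near which $g_\theta$ is not affine, and put $\varepsilon=1-\mu(G)$. Fix a logit difference $\varphi$. It is $\Lambda$-Lipschitz with $\Lambda=2B^L$. Let $Q=C\rho$ be the coefficient in Property 2.

Take $x,x'\in G$ and any vector $w$ with $\|w\|=\|x-x'\|$. Apply Property 2 to the pairs $(x,x')$, $(x,x'+w)$ and $(x',x'+w)$. Eliminating the function values gives
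$$|\langle\nabla\varphi(x)-\nabla\varphi(x'),w\rangle|\le(1+4+1)\,Q\|w\|^2 .$$
Thus $\nabla\varphi$ is $6Q$-Lipschitz on $G$. By McShane's extension theorem and truncation, each partial derivative $\partial_j\varphi$ agrees on $G$ with a $6Q$-Lipschitz function $\psi_j:\mathbb R^d\to[-\Lambda,\Lambda]$.

Since $\varphi$ is piecewise affine, $\psi_j$ takes finitely many values on $G$. The gradient of a Lipschitz function vanishes almost everywhere on each level set. Hence $\mathbb E_\mu\|\nabla\psi_j\|\le6Q\varepsilon$. By (3), there is a number $t_j$ with
$$\mathbb E_\mu|\partial_j\varphi-t_j|\le\mathbb E_\mu|\psi_j-t_j|+2\Lambda\varepsilon\le(6QC_\mu+2\Lambda)\varepsilon .$$
Now apply (3) to $\varphi(x)-\sum_jt_jx_j$. This gives
$$\mathcal N(\theta)\le dC_\mu(6QC_\mu+2\Lambda)\varepsilon .$$
Property 3 and $d\le P$ complete the proof. ∎

Theorem 2 is informative only when there are many more samples than parameters. The next theorem has a weaker rate, but it covers all widths and all iterations.

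**Theorem 3 (Residual Floor).** *Let Assumption 1 hold. With probability at least $1-\delta$, for all hidden widths, all $\rho\ge1$ and all $\rho$-admissible states satisfying Assumption 2,*
$$\mathcal N(\theta)\le C\rho\left(\sqrt{\frac{\log(2/\delta)}N}+\rho\,\mathrm{Res}^2\right)^{2^{-L}}. \tag{4}$$
*In particular, if $N\ge4(C\rho/\epsilon)^{2^{L+1}}\log(2/\delta)$, then every such state with $\mathcal N(\theta)\ge\epsilon$ has*
$$\mathrm{Res}^2\ge\frac1{2\rho}\Big(\frac{\epsilon}{C\rho}\Big)^{2^L}.$$

*Proof.* Inequality (4) is proved in Appendix C. The second claim is a rearrangement. ∎

We can now state the consequence for Algorithm 1.

**Theorem 4 (Divergence or Collapse).** *Let Assumption 1 hold, let $\Omega=\frac\lambda2\|\theta\|^2$, and take $B$ from Property 1. With probability at least $1-\delta$, the following holds for all widths, all $\rho\ge1$ and all runs of Algorithm 1. Either the run settles nowhere, or every state at which it settles satisfies*
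$$\mathcal N(\theta)\le\epsilon_N:=C\rho\Big(\frac{\log(2/\delta)}N\Big)^{2^{-L-1}}.$$
*If $\mu$ is the input marginal of the data, every such state also satisfies*
$$\mathbb E\,R(g_\theta(x);y)\ \ge\ \inf_{A\text{ affine}}\mathbb E\,R(A(x);y)-(K-1)\epsilon_N .$$

*Proof.* Property 1 and (4) with $\mathrm{Res}=0$ give the first bound. For the second, put $A_1=0$ and let $A_k$ be an affine approximation of $(g_\theta)_k-(g_\theta)_1$ for $k\ge2$. Since $|\langle\nabla R,w\rangle|\le\operatorname{osc}(w)$,
$$|R(g_\theta;y)-R(A;y)|\le\operatorname{osc}(g_\theta-A)\le\sum_{k\ge2}|(g_\theta)_k-(g_\theta)_1-A_k|.$$
Take expectations and optimize over the $A_k$. ∎

The relaxed problem behaves differently. The following standard penalty estimate shows that it has accurate solutions at a value of $\nu$ that does not depend on $N$.

**Proposition 1.** *Let $\Omega=\frac\lambda2\|\theta\|^2$. Every global minimizer of Problem 2, with a suitable multiplier, is a fixed point of dlADMM for every $\rho>0$. Its weights are $C'/\nu$-optimal for Problem 1, where $C'$ depends only on $L,K,\lambda$.*

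*Proof.* Comparison with the zero network gives $\|\theta\|^2\le2\lambda^{-1}\log K$. Let $\frac\nu2s^2$ be the averaged penalty term at the minimizer. The layers and the loss are Lipschitz, so replacing $(z,a)$ by the forward pass raises the average loss by at most $C''s$. It also removes the penalty. The objective therefore rises by at most $C''s-\frac\nu2s^2\le C'/\nu$. The optimal value of Problem 2 is at most that of Problem 1, which proves the second claim.

For the first claim, take $u_{L,i}=\nabla R(z_{L,i};y_i)$. The hidden $z_l$ occur only in the penalty terms, so they are blockwise optimal. In every other block, the augmented Lagrangian of Problem 2 is convex and stationary. ∎

## 5 The Critical Penalty

Two examples show how large the penalty must be before a global minimizer can be a fixed point.

### 5.1 Setup

Let $K=2$, $\alpha=0$ and $\Omega=\frac\lambda2\|\theta\|^2$. The input is uniform on $[-1,1]$, and the log-odds of class 1 are
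$$\varphi^*_\eta(x)=(x+\eta)_+-\eta .$$
Assumption 1 holds for this distribution. Every hidden layer has one neuron, which is enough to represent $\varphi^*_\eta$ exactly.

### 5.2 Results

**Theorem 5.** *There are $\eta,\lambda>0$ and constants $C_1,C_2>0$ such that the following holds for each $\delta\in(0,1)$ as $N\to\infty$.*

1. *Let $L=2$. With probability at least $1-\delta-o(1)$, both of these statements hold:*
   - *no global minimizer of Problem 1 extends to a $\rho$-rest state if $\rho\le C_1N/\log(4N/\delta)$;*
   - *every global minimizer extends to a fixed point of Algorithm 1 if $\rho\ge C_2N/\delta$.*
2. *Let $L=3$. With probability $1-o(1)$, no global minimizer of Problem 1 extends to a $\rho$-rest state for any finite $\rho$.*

*Proof.* See Appendix D. ∎

Part 1 shows that the dependence on $N$ in Theorem 2 is optimal up to the logarithm. It asserts that a fixed point exists, not that a run converges to it. In part 2, the optimal network places a constant fraction of the samples exactly on the kink of its second neuron, and no penalty can hold them there.

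## 6 Conclusion and Future Work

For ReLU classifiers with noisy labels, isoperimetric inputs and fixed weight decay, the relaxation in dlADMM cannot be removed by adding multipliers at a fixed penalty. The exact pre-activation update then permits only nearly affine limits on large samples. This gives one rigorous reason for the instability reported in [16].

The theorems do not say that a non-convergent run predicts badly, since its oscillations may be small. They do not cover noise-free data, unbounded weights, penalties that tend to infinity, or local and gradient-based pre-activation updates. The constants grow rapidly with $B$ and $L$, and we do not claim that the exponent $2^{-L}$ in Theorem 3 is sharp. Finding the true size of the oscillations, and their effect on the weights, is a natural next problem.

## References

[1] Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

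[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[3] S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 27, 1999.

[4] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3, 2011.

[5] L. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, 1995.

[6] M. Carreira-Perpiñán and W. Wang. Distributed optimization of deeply nested systems. *AISTATS*, 2014.

[7] C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Mathematical Programming*, 155, 2016.

[8] Y. Cui, Z. He and J.-S. Pang. Multicomposite nonconvex optimization for training deep neural networks. *SIAM Journal on Optimization*, 30, 2020.

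[9] W. Gao, D. Goldfarb and F. Curtis. ADMM for multiaffine constrained optimization. *Optimization Methods and Software*, 35, 2020.

[10] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[11] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[12] M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.

[13] W. Liu, X. Liu and X. Chen. An inexact augmented Lagrangian algorithm for training leaky ReLU neural network with group sparsity. *JMLR*, 24, 2023.

[14] R. T. Rockafellar. Augmented Lagrange multiplier functions and duality in nonconvex programming. *SIAM Journal on Control*, 12, 1974.

[15] J. Seely and J. Gould. Augmented Lagrangian predictive coding. arXiv:2605.31022, 2026.

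[16] G. Taylor, R. Burmeister, Z. Xu, B. Singh, A. Patel and T. Goldstein. Training neural networks without gradients: A scalable ADMM approach. *ICML*, 2016.

[17] J. Wang, F. Yu, X. Chen and L. Zhao. ADMM for efficient deep learning with global convergence. *KDD*, 2019.

[18] J. Wang and R. Y. D. Xu. Splitting and alternating minimization methods for training orthogonal deep feedforward networks. arXiv:2611.14855, 2026.

[19] Y. Wang, W. Yin and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *Journal of Scientific Computing*, 78, 2019.

[20] J. Zeng, S.-B. Lin, Y. Yao and D.-X. Zhou. On ADMM in deep learning: Convergence and saturation-avoidance. *JMLR*, 22, 2021.

# Supplementary Materials

## A Lemmas for the Proofs

**Lemma 1 (Gap).** *If scalars $z,u,v$ satisfy (2), then $u=sv$ for some $s\in\partial f(z)\subseteq[\alpha,1]$, and*
$$|z|\ge-\kappa v,\qquad\text{where }\kappa=\frac{1-\alpha}{4\rho}.$$

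*Proof.* If $z\ne0$, letting $\zeta\to z$ from both sides gives $u=f'(z)v$. Taking $\zeta=-z$ then gives $(1-\alpha)v|z|+4\rho z^2\ge0$. If $z=0$, the two one-sided limits give $\alpha v\le u\le v$, which forces $v\ge0$. ∎

Property 3 and inequality (4) hold trivially, after enlarging $C$, if $N<(8K/\gamma)\log(2K/\delta)$. For (4), this uses $\mathcal N\le2M$. We therefore assume the reverse inequality in Appendices A–C.

**Lemma 2 (Noise Samples).** *Let $m=\lceil\gamma N/(2K)\rceil$. On an event of probability at least $1-\delta/2$, there are sets $I_1,\dots,I_K$ of $m$ indices each such that the samples in $I_k$ have label $k$. Conditionally on this event, their inputs are i.i.d. with law $\mu$.*

*Proof.* The number of samples that come from the noise component and have label $k$ is binomial with mean $\gamma N/K$. By the Chernoff bound, it is below half its mean with probability at most $e^{-\gamma N/(8K)}\le\delta/(2K)$. Let $I_k$ consist of the first $m$ such indices. This selection is independent of the corresponding inputs. ∎

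Write $\mathbb P_k$ for the empirical measure of the inputs in $I_k$. Let $\mathcal F$ consist of all functions $x\mapsto\langle w,(a_{l-1}(x),1)\rangle$ with $1\le l<L$ and $\|w\|\le1$. Here $a_{l-1}(x)$ is the forward pass of any network, of any widths, that satisfies Assumption 2. These functions are $C$-Lipschitz and are bounded by $C$ on the unit ball. The class is closed under negation.

**Lemma 3 (Uniform Deviation).** *Conditionally on the event of Lemma 2, with probability at least $1-\delta/2$,*
$$\big|\mathbb E_{\mathbb P_k}(\phi-\tau)_+-\mathbb E_\mu(\phi-\tau)_+\big|\le\varepsilon:=C\sqrt{\log(2/\delta)/N}$$
*for all $k$, all $\phi\in\mathcal F$ and all $|\tau|\le1$.*

*Proof.* Theorem 1 of [11] concerns bias-free real-valued networks of depth $l$ with 1-Lipschitz positively homogeneous activations. If the layers have Frobenius norms at most $B_1,\dots,B_l$ and the inputs have norm at most $X$, it bounds the Rademacher complexity on $m$ points by
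$$X\big(\sqrt{2l\log2}+1\big)\,m^{-1/2}\prod_jB_j,$$
regardless of the widths.

To include biases, append the constant 1 to the input and carry it through one extra neuron per layer. This is possible because $f(1)=1$. The functions $\phi-\tau$ are then networks of the stated kind, with $X=\sqrt2$, hidden norms at most $\sqrt{B^2+1}$ and final norm at most 2. The contraction inequality handles the positive part. The standard Rademacher deviation bound for bounded classes [12, Chapter 3], with a union bound over $k$, $l$ and the two signs, gives the claim. ∎

## B Proof of Theorem 1

**Proof of Property 1.** Along the subsequence, the multiplier steps tend to zero, so $p=q=0$ at the limit. The effective multipliers therefore have the same limit as the multipliers. Admissibility is a closed condition, so the limit is admissible. Each update of $a_l$ either makes $\nabla_{a_l}L_\rho$ zero, or is a gradient step whose length tends to zero and whose step sizes are bounded below. In both cases $\nabla_{a_l}L_\rho=0$ at the limit, which means $v_{l,i}=W_{l+1}^\top u_{l+1,i}$. Hence the limit is a rest state.

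With weight decay, the same argument for $W_l$ and $b_l$ gives
$$\lambda W_l=-\frac1N\sum_iu_{l,i}a_{l-1,i}^\top,\qquad\lambda b_l=-\frac1N\sum_iu_{l,i}.$$
Consequently $\lambda(\|W_l\|_F^2+\|b_l\|^2)=-\frac1N\sum_i\langle u_{l,i},z_{l,i}\rangle$.

For $l<L$, Lemma 1 and the identity $sz=f(z)$ for $s\in\partial f(z)$ give
$$\langle u_{l,i},z_{l,i}\rangle=\langle v_{l,i},a_{l,i}\rangle=\langle u_{l+1,i},W_{l+1}a_{l,i}\rangle .$$
Averaging yields $\|W_l\|_F^2+\|b_l\|^2=\|W_{l+1}\|_F^2$. For $l=L$, convexity gives
$$-\langle\nabla R(z;y),z\rangle\le R(0;y)-R(z;y)\le\log K.$$
The bound follows for all layers. ∎

**Proof of Property 2.** Let $x\in G_k$, with multipliers as in the definition of $G_k$. Write $z_l=\hat z_l(x)$ and $z_l'=\hat z_l(x')$. Summing (2) over layer $l<L$ gives
$$\langle u_{l+1},z'_{l+1}-z_{l+1}\rangle=\langle v_l,f(z_l')-f(z_l)\rangle\ge\langle u_l,z_l'-z_l\rangle-\rho\|z_l'-z_l\|^2 .$$
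Chain these inequalities and use $\|z_l'-z_l\|\le B^l\|x'-x\|$. Then
$$\langle\pi-\mathbf 1_k,\ g_\theta(x')-g_\theta(x)\rangle\ge\langle W_1^\top u_1,x'-x\rangle-\rho LB^{2L}\|x'-x\|^2 .$$
The two sides agree at $x'=x$ and are differentiable there, so their gradients agree there as well. With $w=g_\theta(x')-g_\theta(x)-Dg_\theta(x)(x'-x)$, we obtain
$$\langle\pi-\mathbf 1_k,w\rangle\ge-\rho LB^{2L}\|x'-x\|^2 .$$

Since $x\in G$, we may choose $k$ to maximize $w_k$. For this $k$ and the corresponding $\pi$,
$$\langle\pi-\mathbf 1_k,w\rangle=-\sum_{k'}\pi_{k'}(w_k-w_{k'})\le-\varpi\operatorname{osc}(w). \tag{5}$$
Hence $\operatorname{osc}(w)\le\varpi^{-1}\rho LB^{2L}\|x'-x\|^2$, which is the claim. ∎

**Proof of Property 3.** We use two published results.

- Suppose a family of sets is defined by a first-order formula over the reals with boundedly many quantifier alternations. If the numbers of variables and atoms, and the degrees, are polynomial in $P$, then so is the VC dimension [10, Section 2].
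- Let a family have VC dimension $V$, and draw $m$ i.i.d. points. With probability at least $1-\delta'$, every member that contains all the points has measure at least $1-O\big((V\log(2m)+\log(2/\delta'))/m\big)$ [2].

Regard $\theta,\rho,\alpha,\varpi$ as parameters. Membership in $G_k(\theta,\rho)$ is expressed by existential quantifiers over the forward pass, the multipliers and $\pi$, followed by a universal quantifier over $\zeta$. The formula has $O(P)$ variables and $O(P)$ atoms of bounded degree. Its VC dimension is therefore polynomial in $P$.

At a rest state, the auxiliary variables equal the forward pass. Under Assumption 2, every $x_i$ with $i\in I_k$ lies in $G_k(\theta,\rho)$, with $\pi=\pi(g_\theta(x_i))$. Apply the second result to each class with $\delta'=\delta/(2K)$, and add the measures of the $K$ complements. ∎

## C Proof of Theorem 3

We work on the events of Lemmas 2 and 3. Let $\operatorname{avg}$ denote the average over $i\in I_1\cup\dots\cup I_K$, and put
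$$\bar r^2=\operatorname{avg}r_i^2\le(2/\gamma)\,\mathrm{Res}^2 .$$
Induction over the layers gives
$$\|z_{l,i}-\hat z_l(x_i)\|\le Cr_i. \tag{6}$$
By Lemma 1, $u_{l,i}=s_{l,i}\circ v_{l,i}$ for $l<L$, where each entry of $s_{l,i}$ is a subgradient of $f$ at the corresponding entry of $z_{l,i}$.

The proof moves backward through the layers and shows that each is nearly linear.

**Step 1: A linear reference network.** For neuron $j$ of hidden layer $l$, put $\bar s_{lj}=1$ if $\mu(\hat z_{lj}\ge0)\ge1/2$, and $\bar s_{lj}=\alpha$ otherwise. Let $D_l=\operatorname{diag}(\bar s_l)$. Let $\Pi$ be the orthogonal projection onto the vectors in $\mathbb R^K$ whose entries sum to zero. Define
$$E_{L-1}=\Pi W_L,\qquad E_{l-1}=E_lD_lW_l,\qquad\bar v_{l,i}=E_l^\top\nabla R(g_\theta(x_i);y_i).$$
Then $\|E_l\|_F\le C$.

Let $e_{lj}$ be column $j$ of $E_l$. Let $\omega_{lj}$ be the larger of $\|e_{lj}\|$ and the norm of row $j$ of $(W_l,b_l)$, so that $\sum_j\omega_{lj}^2\le C$. Put $\phi_{lj}=\pm\hat z_{lj}/\omega_{lj}$, with the plus sign exactly when $\bar s_{lj}=1$. If $\omega_{lj}=0$, put $\phi_{lj}=0$. In all cases $\phi_{lj}\in\mathcal F$ and $\mu(\phi_{lj}\ge0)\ge1/2$.

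We track the two errors
$$\Delta_l=\operatorname{avg}\|v_{l,i}-\bar v_{l,i}\|^2,\qquad\Gamma_l=\sum_j\|e_{lj}\|^2\Big(\mu(\phi_{lj}<0)+\operatorname{avg}\mathbb 1\{s_{l,i,j}\ne\bar s_{lj}\}\Big).$$
The map $\nabla R$ is 1-Lipschitz and takes values in the range of $\Pi$. Hence (6) gives $\Delta_{L-1}\le C\bar r^2$. For $2\le l<L$, omitting the sample index,
$$v_{l-1}-\bar v_{l-1}=(v_{l-1}-W_l^\top u_l)+W_l^\top\big(s_l\circ(v_l-\bar v_l)\big)+W_l^\top\big((s_l-\bar s_l)\circ\bar v_l\big).$$
Since $|\bar v_{l,i,j}|\le\sqrt2\,\|e_{lj}\|$, it follows that
$$\Delta_{l-1}\le C(\bar r^2+\Delta_l+\Gamma_l). \tag{7}$$

**Step 2: The bands around the kinks have little mass.** Fix a hidden layer $l$ and drop this index from the neuron quantities. Fix $t\in(0,1]$. Call neuron $j$ *heavy* if $\|e_j\|>t\omega_j$. The other neurons contribute at most $Ct^2$ to $\Gamma_l$. Put
$$\sigma=\varpi/\sqrt K,\qquad h=\kappa\sigma t/2 .$$
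Then $h\le1$ and $1/h\le C\rho/t$.

Let $j$ be heavy, and let $k(j)$ be a class at which $e_j$ is largest. The entries of $e_j$ sum to zero, so $\operatorname{osc}(e_j)\ge\|e_j\|/\sqrt K$. As in (5), $\bar v_{i,j}\le-\sigma\|e_j\|$ for every $i\in I_{k(j)}$. For these $i$, Lemma 1 gives
$$\sigma\|e_j\|\le|v_{i,j}-\bar v_{i,j}|+\kappa^{-1}|z_{i,j}-\hat z_j(x_i)|+\kappa^{-1}|\hat z_j(x_i)|.$$
If $|\phi_j(x_i)|\le h$, the last term is at most $\sigma\|e_j\|/2$. Therefore
$$\|e_j\|^2\,\mathbb 1\{|\phi_j(x_i)|\le h\}\le\frac8{\sigma^2}\Big(|v_{i,j}-\bar v_{i,j}|^2+\kappa^{-2}|z_{i,j}-\hat z_j(x_i)|^2\Big).$$
Average over $i\in I_{k(j)}$ and sum over the heavy neurons. The average of a nonnegative quantity over one class is at most $K$ times its $\operatorname{avg}$. With (6), we obtain
$$\sum_{j\text{ heavy}}\|e_j\|^2\,\mathbb P_{k(j)}(|\phi_j|\le h)\le C(\Delta_l+\rho^2\bar r^2).$$

Put $\beta_j=\mu(|\phi_j|\le h/2)$. The function
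$$\tfrac2h\big[(\phi+h)_+-(\phi+\tfrac h2)_+-(\phi-\tfrac h2)_++(\phi-h)_+\big]$$
lies between the indicators of $|\phi|\le h/2$ and $|\phi|\le h$. Lemma 3 therefore gives $\beta_j\le\mathbb P_{k(j)}(|\phi_j|\le h)+8\varepsilon/h$. Hence
$$\sum_{j\text{ heavy}}\|e_j\|^2\beta_j\le C\big(\Delta_l+\rho^2\bar r^2+\varepsilon/h\big). \tag{8}$$

**Step 3: Isoperimetry.** Let $j$ be heavy, and put $\psi=\min((-\phi_j)_+,h/2)$. Zero is a median of $\psi$. Moreover, $\|\nabla\psi\|\le C\,\mathbb 1\{|\phi_j|\le h/2\}$ almost everywhere. By (3),
$$\tfrac h2\,\mu(\phi_j\le-h/2)\le\mathbb E_\mu\psi\le C\beta_j .$$
Adding the band itself gives $\mu(\phi_j\le h/2)\le C\beta_j/h$. Lemma 3, applied to $\frac4h[(\frac h2-\phi_j)_+-(\frac h4-\phi_j)_+]$, then gives
$$\operatorname{avg}\mathbb 1\{\phi_j(x_i)\le h/4\}\le C(\beta_j+\varepsilon)/h .$$

Suppose instead that $\phi_j(x_i)>h/4$ and $s_{i,j}\ne\bar s_j$. Then $z_{i,j}$ is zero or has the opposite sign to $\hat z_j(x_i)$, so
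$$|z_{i,j}-\hat z_j(x_i)|\ge\omega_jh/4\ge\|e_j\|h/4 .$$
By (6), these cases contribute at most $C\bar r^2/h^2$ to $\Gamma_l$.

Combining these bounds with (8), and putting $\xi_l=\Delta_l+\varepsilon+\rho\bar r^2$, we get
$$\Gamma_l\le C\Big(t^2+\frac{\Delta_l+\rho^2\bar r^2}h+\frac{\varepsilon+\bar r^2}{h^2}\Big)\le C\Big(t^2+\frac{\rho^2}{t^2}\,\xi_l\Big).$$
If $\rho\sqrt{\xi_l}\le1$, take $t^2=\rho\sqrt{\xi_l}$. Otherwise use $\Gamma_l\le2\|E_l\|_F^2\le C$. With $\bar\xi_l=\min(\xi_l,1)$, both cases give
$$\Gamma_l\le C\rho\,\bar\xi_l^{\,1/2}. \tag{9}$$

**Step 4: Backward induction.** Put $\varepsilon_0=\min(\varepsilon+\rho\bar r^2,1)$. Then $\bar\xi_{L-1}\le C\varepsilon_0$. By (7) and (9), $\bar\xi_{l-1}\le C\rho\,\bar\xi_l^{\,1/2}$. Induction gives $\bar\xi_l\le C\rho^2\varepsilon_0^{2^{-(L-1-l)}}$, and hence
$$\Gamma_l\le C\rho^2\varepsilon_0^{2^{-(L-1)}}\qquad(1\le l<L).$$

Finally, substitute $f(\hat z_l)=D_l\hat z_l+(f(\hat z_l)-D_l\hat z_l)$ for $l=L-1,\dots,1$ in turn. This gives
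$$\Pi g_\theta(x)=A(x)+\sum_{l<L}E_l\big(f(\hat z_l(x))-D_l\hat z_l(x)\big)$$
with $A$ affine. Entry $j$ of the last bracket vanishes where $\phi_{lj}\ge0$. On the unit ball, its absolute value is at most $C\omega_{lj}$. The Cauchy–Schwarz inequality now yields
$$\mathcal N(\theta)\le C\sum_{l<L}\sum_j\|e_{lj}\|\,\omega_{lj}\,\mu(\phi_{lj}<0)\le C\sum_{l<L}\Gamma_l^{1/2}\le C\rho\,\varepsilon_0^{2^{-L}}.$$
This proves (4). ∎

## D Proof of Theorem 5

Let $c$ be the difference of the two output weights and $e$ the difference of the two output biases. The loss depends on the output layer only through $(c,e)$. At a minimizer, its two rows are therefore opposite and contribute $(c^2+e^2)/2$ to $\|\theta\|^2$. We use these reduced parameters. Let $\mathcal S_\eta$ be the set of parameters of least norm that represent $\varphi^*_\eta$ on $[-1,1]$.

**Lemma 4 (Localization).** *Let $\mathcal O$ be an open set containing $\mathcal S_\eta$. For every sufficiently small $\lambda>0$, all global minimizers of Problem 1 lie in $\mathcal O$ with probability $1-o(1)$.*

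*Proof.* The population loss is minimized exactly by the representations of $\varphi^*_\eta$. Take $\theta^*\in\mathcal S_\eta$. Every minimizer of the regularized population objective has norm at most $\|\theta^*\|$ and excess loss at most $\frac\lambda2\|\theta^*\|^2$. As $\lambda\to0$, all limit points of these minimizers lie in $\mathcal S_\eta$. They therefore lie in $\mathcal O$ when $\lambda$ is small.

Fix such a $\lambda$. Empirical minimizers lie in the ball $\|\theta\|^2\le2\lambda^{-1}\log2$. On this ball, the empirical objective converges uniformly in probability to the population objective, and the claim follows. ∎

**Proof of part 2.** For $L=3$, the logit difference is
$$\varphi(x)=c\,\big(w_2(w_1x+b_1)_++b_2\big)_++e .$$
Every representation of $\varphi^*_0$ has $|cw_1w_2|=1$. The minimum of $w_1^2+w_2^2+c^2/2$ under this constraint is attained by a representation with zero biases. Thus all members of $\mathcal S_0$ have zero biases, and this forces $w_1,w_2,c>0$.

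The same weights with $(b_1,b_2,e)=(\eta w_1,0,-\eta)$ represent $\varphi^*_\eta$. Hence $\mathcal S_\eta$ stays bounded as $\eta\to0$, and its limit points lie in $\mathcal S_0$. Fix $\eta\in(0,1/4)$ so small that $w_1,w_2,c>0$ throughout $\mathcal S_\eta$.

When these three weights are positive, $\varphi(x)=cw_1w_2(x-x_0)_++\varphi_0$, where
$$x_0=-\frac{b_1+\min(b_2,0)/w_2}{w_1},\qquad\varphi_0=c\max(b_2,0)+e .$$
On $\mathcal S_\eta$ we have $x_0=\varphi_0=-\eta$. Apply Lemma 4 to the open set
$$\mathcal O=\{w_1,w_2,c>0,\ -1/2<x_0<0,\ \varphi_0<0\}.$$
A global minimizer in $\mathcal O$ must have $b_2=0$:

- If $b_2>0$, then $e<\varphi_0<0$. Replacing $(b_2,e)$ by $(0,\varphi_0)$ preserves $\varphi$ and lowers the norm.
- If $b_2<0$, then $b_1>-x_0w_1>0$. Replacing $(b_1,b_2)$ by $(-x_0w_1,0)$ preserves $\varphi$ and lowers the norm.

With probability $1-o(1)$, some sample has $x_i<-1/2$ and label 1. At a rest state, this sample would have $z_{2,i}=0$ and $v_{2,i}=c(\pi_1-1)<0$. This contradicts Lemma 1 for every finite $\rho$. ∎

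**Proof of part 1.** Keep the same $\eta$, and take $\lambda$ small enough for both parts. For $L=2$, the logit difference is $\varphi_\theta(x)=c(wx+b)_++e$. Every representation of $\varphi^*_\eta$ has $c,w>0$, and its kink $x_0=-b/w$ equals $-\eta$.

Choose a compact neighborhood $\Theta$ of $\mathcal S_\eta$ on which $c$, $w$ and $\mathcal N$ are bounded below by positive constants. By Lemma 4, all global minimizers lie in $\Theta$ with probability $1-o(1)$. Theorem 2, with failure probability $\delta/2$, now gives the lower bound on $\rho$. In the rest of the proof, constants may depend on $\Theta$.

*The kink avoids the samples of class 1.* Let $0<t\le1/2$. Fix an index $i$ and condition on all other samples. Put
$$H_\theta(x)=\log\big(1+e^{-\varphi_\theta(x)}\big),\qquad V(x)=\min_{\theta\in\Theta}\Big[H_\theta(x)+N\Omega(\theta)+\sum_{i'\ne i}R(g_\theta(x_{i'});y_{i'})\Big].$$
The functions $H_\theta$ are uniformly Lipschitz on $\mathbb R$. There are constants $Q,J>0$ such that $H_\theta''\le Q$ away from $x_0(\theta)$, while $H_\theta'$ drops by at least $J$ at $x_0(\theta)$. Hence $V$ is Lipschitz and $U(x)=V(x)-Qx^2/2$ is concave.

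Define
$$T(x)=2U(x)-U(x+2t)-U(x-2t)=\int(2t-|x'-x|)_+\,(-U'')(dx')\ \ge0 .$$
The measure $-U''$ gives mass at most $C$ to $[-2,2]$, so $\int_{-1}^1T\le Ct^2$.

Suppose that some minimizer $\theta$ in the definition of $V(x)$ has $|x_0(\theta)-x|\le t$. Using this $\theta$ at the points $x\pm2t$ gives
$$V(x+2t)+V(x-2t)-2V(x)\le H_\theta(x+2t)+H_\theta(x-2t)-2H_\theta(x)\le4Qt^2-Jt .$$
Thus $T(x)\ge Jt$. By Markov's inequality, the set of such $x\in[-1,1]$ has length at most $Ct$.

Take a union bound over $i$. With probability at least $1-CNt$, every minimizer over $\Theta$ has its kink at distance more than $t$ from every sample with label 1. Choose $t=\delta/(2CN)$.

*Construction of the multipliers.* Let $\theta\in\Theta$ be a global minimizer with this property, and let $z,a$ be its forward pass. Put $u_{2,i}=\nabla R(z_{2,i};y_i)$ and $v_{1,i}=W_2^\top u_{2,i}$. Then $|v_{1,i}|\le C$, and $v_{1,i}$ is negative for label 1 and positive for label 2.

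Only samples with label 2 can lie on the kink. Near $\theta$, the loss of such a sample is the maximum of the two smooth functions given by the two branches of the ReLU. The first-order condition for a sum of maxima provides $s_i\in\partial f(z_{1,i})$ such that $\nabla_\theta L_\rho=0$ with $u_{1,i}=s_iv_{1,i}$. In each block other than $z_1$, the function $L_\rho$ is now convex and stationary.

It remains to show that (1) is nonnegative for each entry $z$ of $z_1$. The quantity (1) is at least
$$v\big[f(\zeta)-f(z)-s(\zeta-z)\big]+\frac\rho2(\zeta-z)^2 .$$
The bracket is nonnegative by convexity, which settles label 2. For label 1, we have $|z|\ge t/C$. The bracket equals $|\zeta|$ if $\zeta z<0$ and is zero otherwise. When $\zeta z<0$, the quadratic term is at least $2\rho|\zeta||z|$. So $\rho\ge|v|/(2|z|)$ suffices, and this holds for all these samples once $\rho\ge C_2N/\delta$. ∎
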